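\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newcommand\method{\texttt{EffOrt}}
\newcommand\IP{\mathbb{P}}
\newcommand\IR{\mathbb{R}}
\newcommand\calF{\mathcal{F}}
\newcommand\calX{\mathcal{X}}
\newcommand\Dl{\mathcal{D}^{lrn}}
\newcommand\Dc{\mathcal{D}^{cal}}
\newcommand\hf{\hat{f}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{On Excess Volume in Conformal Regression:\\ an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{lebars2025}, which bounds
the excess length of the interval produced by their split conformal method
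\method. We fix one deterministic radius and check that, with high probability,
it meets the calibration constraint. The check consists of five implications
and one binomial tail bound. It needs neither the
Dvoretzky--Kiefer--Wolfowitz inequality nor the auxiliary minimum volume
problems of the original proof. We recover the bound with the same constants,
without assuming an atomless response, and with failure probability $3\delta/2$
in place of $2\delta$.
\end{abstract}

\section{Introduction}

Conformal Prediction (CP) \citep{vovk2005} turns a point predictor into a
prediction set whose coverage is guaranteed whatever the law of the data. For a
random pair $(X,Y)\in\calX\times\IR$ and a level $\alpha\in(0,1)$, the set
$C(X)$ obeys
\begin{equation}\label{eq:coverage}
  \IP(Y\in C(X))\geq 1-\alpha\;.
\end{equation}
Very large sets also obey \eqref{eq:coverage}, so one wants a guarantee on size
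as well. For intervals $C_{f,t}(x)=[f(x)-t,f(x)+t]$, of length
$\lambda(C_{f,t})=2t$ and with center in a class $\calF$ of measurable
functions, the benchmark is
\begin{equation}\label{eq:oracle}
  \min_{f\in\calF,\;t\geq0}\;2t
  \quad\text{s.t.}\quad \IP(|Y-f(X)|\leq t)\geq1-\alpha\;.
\end{equation}

\citet{lebars2025} introduced a method, \method, that comes within an explicit
finite-sample error of this benchmark (their Theorem~1; we follow the numbering
of the arXiv version). They compare the calibrated radius with a radius fitted
on the learning data, that radius with an oracle of higher coverage, and that
oracle with \eqref{eq:oracle}. This paper proves their theorem without the two
intermediate objects. Calibration returns the smallest radius that covers
enough calibration points, so it suffices to exhibit one radius that does.

\subsection{Main contributions}

\begin{itemize}
\item Section~\ref{sec:main} gives an \textbf{elementary proof of the whole
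theorem}, coverage and length. Its only concentration tool is Hoeffding's bound
for a single binomial variable, whose short proof is recalled in
Appendix~\ref{app:hoeffding}. Atoms and ties need no separate treatment.
\item Section~\ref{sec:ext} shows that the same argument allows
\textbf{inexact minimization} and halves the coefficient of the complexity
term, at the price of a term that does not depend on $\calF$.
\end{itemize}

\section{Background}

\subsection{Preliminaries on quantiles and binomial tails}

If $G$ is the distribution function of a law on $[0,\infty)$, its quantile
function is $G^{-1}(q)=\inf\{t\geq0:G(t)\geq q\}$, with
$\inf\emptyset=+\infty$. As $G$ is nondecreasing and right-continuous, for all
real $q$ and $t\geq0$,
\begin{equation}\label{eq:inverse}
  G^{-1}(q)\leq t\quad\Longleftrightarrow\quad G(t)\geq q\;.
\end{equation}
This applies in particular to empirical distribution functions.

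If $\bar B$ is the average of $n$ independent Bernoulli variables of mean $m$,
the inequality of \citet{hoeffding1963} states that, for all $\varepsilon>0$,
\begin{equation}\label{eq:hoeffding}
  \IP(\bar B\leq m-\varepsilon)\leq e^{-2n\varepsilon^2}\;.
\end{equation}

\subsection{Problem statement}

The data are a learning set $\Dl$ of size $n_\ell$ and a calibration set $\Dc$
of size $n_c$. Their points and the test point $(X,Y)$ are i.i.d. Put
$p=1-\alpha$ and
\[
  F_f(t)=\IP(|Y-f(X)|\leq t)\;,\qquad f\in\calF,\ t\geq0\;.
\]
Let $F^\ell_f(t)$ and $F^c_f(t)$ be the fractions of the points of $\Dl$ and of
$\Dc$ that satisfy $|Y_i-f(X_i)|\leq t$. The solution $C_{f^*,t^*}$ of
\eqref{eq:oracle} and the output $C_{\hf,\hat t}$ of \method{} are given by
\begin{align*}
  f^*&\in\argmin_{f\in\calF}\;F_f^{-1}(p)\;,
  & t^*&=F_{f^*}^{-1}(p)\;,\\
  \hf&\in\argmin_{f\in\calF}\;(F^\ell_f)^{-1}(p)\;,
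  & \hat t&=(F^c_{\hf})^{-1}\Big(p+\frac{p}{n_c}\Big)\;.
\end{align*}
As in the original setting, both minimizers are taken to exist, and $\hf$ is
chosen measurably from $\Dl$. The quantity to be bounded is $2\hat t-2t^*$.

\subsection{Related work}

\paragraph{Minimum volume sets and efficient CP.}
The closest work is \citet{lebars2025}, to whom the method, the assumptions and
the theorem are due. Their treatment of the learning step adapts
\citet{scott2005}. From these two papers we keep the idea of applying a uniform
deviation bound before and after using empirical optimality. We also use the
H\"older condition on the same two ranges of levels as Le Bars and Humbert.
Earlier, \citet{yang2021} bounded the width of a conformal set selected from a
finite family, under a similar H\"older condition and by means of the inequality
of \citet{massart1990}. \citet{bai2022} viewed calibration as a constrained
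minimization and analyzed recalibration over general classes. Later results
concern other settings, such as linear models trained by stochastic gradient
descent \citep{yao2025} and the choice of the split proportion \citep{das2026}.
We know of no other published proof of the theorem considered here.

\paragraph{Order statistics and binomial counts.}
Bounding a sample quantile by counting the observations below one threshold is
a classical device; see \citet[Section~2.3.2]{serfling1980}. In CP,
\citet[Proposition~2a]{vovk2012} combined it with \eqref{eq:hoeffding} to bound
training-conditional coverage from below. We use it on the opposite tail, at a
threshold read off from the desired length bound. The rank argument for
coverage is the standard one \citep{papadopoulos2002,vovk2005}.

\section{Excess volume of intervals with constant size}
\label{sec:main}

\subsection{Base predictor is fixed: trading radius for coverage}

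\begin{assumption}[Regularity]\label{ass:reg}
There are $r,\gamma\in(0,1]$ and $L>0$ such that, for every $f\in\calF$, the
function $F_f^{-1}$ is finite on $[p-r,p+r]\subset[0,1]$ and satisfies there
$|F_f^{-1}(q')-F_f^{-1}(q)|\leq L|q'-q|^\gamma$.
\end{assumption}

This assumption says how much to widen an interval to gain a given amount of
coverage. For $f\in\calF$, $t\geq0$ and $p-r\leq q\leq q'\leq p+r$,
\begin{equation}\label{eq:widen}
  F_f(t)\geq q\quad\Longrightarrow\quad
  F_f\big(t+L(q'-q)^\gamma\big)\geq q'\;.
\end{equation}
Indeed, by \eqref{eq:inverse} the left side reads $F_f^{-1}(q)\leq t$ and the
right side reads $F_f^{-1}(q')\leq t+L(q'-q)^\gamma$.

\subsection{Base predictor is learned: theoretical analysis}

Fix $\delta\in(0,1)$. The second hypothesis limits the complexity of $\calF$.

\begin{assumption}[Uniform deviation]\label{ass:dev}
There is a number $\phi=\phi(\calF,\delta,n_\ell)$ for which the event
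\[
  E=\Big\{\,|F_f(t)-F^\ell_f(t)|\leq\phi
  \ \text{ for all } f\in\calF \text{ and } t\geq0\,\Big\}
\]
has probability at least $1-\delta$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $\varepsilon=\sqrt{\log(2/\delta)/(2n_c)}$ and
$\beta=(1-\alpha)/n_c+\varepsilon$. Suppose that Assumptions~\ref{ass:reg}
and~\ref{ass:dev} hold, with $\beta\leq r$ and $\phi\leq r$. Then:
\begin{enumerate}
\item $\IP(Y\in C_{\hf,\hat t}(X)\mid\Dl)\geq1-\alpha$ almost surely.
\item With probability at least $1-3\delta/2$,
\begin{equation}\label{eq:main}
  \lambda(C_{\hf,\hat t})\leq\lambda(C_{f^*,t^*})
  +2L\Big(\frac1{n_c}+\sqrt{\frac{\log(2/\delta)}{2n_c}}\Big)^\gamma
  +4L\phi^\gamma\;.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For the first point, condition on $\Dl$. The scores $S_i=|Y_i-\hf(X_i)|$ of the
$n_c$ calibration points and of the test point are then i.i.d. Let
$k=\lceil(n_c+1)p\rceil$, so that $\hat t$ is the $k$-th smallest calibration
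score, or $+\infty$ if $k=n_c+1$. Call a point \emph{low} if fewer than $k$ of
the $n_c+1$ scores are strictly below its own. The test point is covered exactly
when it is low. The first $k$ points in increasing order of score are low,
however ties are broken. By symmetry, each point is therefore low with
probability at least $k/(n_c+1)\geq p$.

For the second point, define the deterministic radii
\[
  u=t^*+L\phi^\gamma\;,\qquad T=u+L(\phi+\beta)^\gamma\;.
\]
Since $(\phi+\beta)^\gamma\leq\phi^\gamma+\beta^\gamma$ and
$\beta\leq1/n_c+\varepsilon$, the right side of \eqref{eq:main} is at least
$2T$. It suffices to show that $\IP(\hat t>T)\leq3\delta/2$.

\medskip\noindent\underline{Step 1: learning.}
By \eqref{eq:inverse}, $F_{f^*}(t^*)\geq p$. On the event $E$ we deduce, each
line from the one before,
\begin{align*}
  F_{f^*}(u)&\geq p+\phi
    &&\text{by \eqref{eq:widen}, as $\phi\leq r$,}\\
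  F^\ell_{f^*}(u)&\geq p
    &&\text{by the definition of $E$,}\\
  F^\ell_{\hf}(u)&\geq p
    &&\text{by \eqref{eq:inverse}, as
      $(F^\ell_{\hf})^{-1}(p)\leq(F^\ell_{f^*})^{-1}(p)\leq u$,}\\
  F_{\hf}(u)&\geq p-\phi
    &&\text{by the definition of $E$,}\\
  F_{\hf}(T)&\geq p+\beta
    &&\text{by \eqref{eq:widen}, as $\phi\leq r$ and $\beta\leq r$.}
\end{align*}

\noindent\underline{Step 2: calibration.}
Condition on a learning set for which $E$ holds. Then $F^c_{\hf}(T)$ is an
average of $n_c$ independent Bernoulli variables of mean
$F_{\hf}(T)\geq p+p/n_c+\varepsilon$. By \eqref{eq:inverse} and
\eqref{eq:hoeffding},
\[
  \IP(\hat t>T\mid\Dl)
  =\IP\Big(F^c_{\hf}(T)<p+\frac p{n_c}\;\Big|\;\Dl\Big)
  \leq e^{-2n_c\varepsilon^2}=\frac\delta2\;.
\]
Hence $\IP(\hat t>T)\leq\IP(E^c)+\delta/2\leq3\delta/2$.
\end{proof}

Theorem~\ref{thm:main} contains Theorem~1 of \citet{lebars2025}, which assumes
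in addition that $Y$ is atomless and asserts \eqref{eq:main} with probability
greater than $1-2\delta$. Fixing the radii in advance removes two parts of
their proof.

The first is their Proposition~1 on the calibration step. It controls the
empirical distribution function at all radii at once, through the inequality of
\citet{dkw1956} with the sharp constant of \citet{massart1990}. That inequality
is by far the deepest result used in their proof. Here the calibration data are
examined at the single radius $T$, where \eqref{eq:hoeffding} is enough. Their
proposition also excludes integer values of $(n_c+1)(1-\alpha)$, a restriction
that \eqref{eq:inverse} makes unnecessary.

The second is the passage through minimum volume set estimation. It brings in
the optimal radius of an empirical problem and the solution of a second oracle
problem, at level $1-\alpha+\phi$. It then requires a coverage guarantee and a
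volume guarantee for the empirical solution, followed by bounds on two
differences of radii. In Step~1 we change the center from $f^*$ to $\hf$ while
the radius stays equal to $u$, so neither auxiliary problem arises.

\begin{remark}\label{rmk:constants}
The original regularity assumption introduces $(r,\gamma,L)$ after the
quantifier on $f$. The original theorem has a single triple, which its proof
applies to both $f^*$ and $\hf$, and Assumption~\ref{ass:reg} is worded
accordingly. One may instead let the triple depend measurably on $\Dl$ and
require it to be valid for $f^*$ and $\hf$ only. Our proof is then unchanged,
because both steps are carried out with $\Dl$ fixed. A triple valid for $f^*$
alone is not enough (Appendix~\ref{app:constants}).
\end{remark}

\section{Extension to inexact minimization}
\label{sec:ext}

In practice $\hf$ is computed by gradient descent and need not be an exact
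minimizer. Also, the second line of Step~1 involves only the deterministic pair
$(f^*,u)$, so it does not require a uniform bound. The next result takes both
observations into account.

\begin{proposition}\label{prop:ext}
Keep the hypotheses of Theorem~\ref{thm:main}, but require of the learned
predictor $\hf\in\calF$ only that
$(F^\ell_{\hf})^{-1}(p)\leq\inf_{f\in\calF}(F^\ell_f)^{-1}(p)+\eta$ for a
constant $\eta\geq0$. Let $a=\min\{\phi,\sqrt{\log(2/\delta)/(2n_\ell)}\}$. Then
the coverage guarantee still holds and, with probability at least $1-2\delta$,
\[
  \lambda(C_{\hf,\hat t})\leq\lambda(C_{f^*,t^*})
  +2\eta+2La^\gamma+2L(\phi+\beta)^\gamma\;.
\]
\end{proposition}

\begin{proof}
The coverage proof did not use optimality. For the length, let
$v=t^*+La^\gamma$, so that $F_{f^*}(v)\geq p+a$ by \eqref{eq:widen}. Put
$E'=E\cap\{F^\ell_{f^*}(v)\geq p\}$. If $a=\phi$, then $E'=E$. Otherwise
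\eqref{eq:hoeffding} gives $\IP(F^\ell_{f^*}(v)<p)\leq\delta/2$. In both cases
$\IP(E')\geq1-3\delta/2$.

On $E'$ we have $(F^\ell_{\hf})^{-1}(p)\leq v+\eta$, which by
\eqref{eq:inverse} is the third line of Step~1 with $u=v+\eta$. The last two
lines of Step~1 and Step~2, with $E'$ in place of $E$, give
$\IP(\hat t>u+L(\phi+\beta)^\gamma)\leq3\delta/2+\delta/2$.
\end{proof}

\section{Conclusion}

The excess volume bound for \method{} holds because a single deterministic
radius is, with high probability, feasible for the calibration step. Checking
this takes the two hypotheses, the definition of a quantile and one binomial
tail bound. The argument uses the fact that one number determines the length of
the interval. It does not treat the adaptive method \texttt{Ad-EffOrt} of
\citet{lebars2025}, which lies outside their theorem as well.

\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

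\section{Proof of the binomial tail bound}
\label{app:hoeffding}

We recall Hoeffding's argument for \eqref{eq:hoeffding}. For $s\geq0$, let
$\psi(s)=\log(1-m+me^{-s})$ and $w(s)=me^{-s}/(1-m+me^{-s})$. Then $\psi(0)=0$,
$\psi'(0)=-m$ and $\psi''=w(1-w)\leq1/4$, so $\psi(s)\leq-ms+s^2/8$. Markov's
inequality applied to $e^{-sn\bar B}$ gives
\[
  \IP(\bar B\leq m-\varepsilon)\leq e^{ns(m-\varepsilon)+n\psi(s)}
  \leq e^{-ns\varepsilon+ns^2/8}\;,
\]
and we take $s=4\varepsilon$. \qed

\section{Additional result: the constants of $f^*$ do not suffice}
\label{app:constants}

This example justifies the last sentence of Remark~\ref{rmk:constants} and is
not used elsewhere. Let $Y=X$ be uniform on $[0,1]$, $\alpha=1/2$ and
$\delta<1/8$. For $M\geq2$, put
\[
  h(x)=\max\{0,\,1+M(x-1/2)\}\;,\qquad g(x)=x-h(x)\;,\qquad \calF=\{0,g\}\;.
\]
The two absolute residuals are $X$ and $h(X)$. Their quantile functions are the
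identity and $h$, both Lipschitz. As $h(1/2)=1>1/2$, the oracle is $f^*=0$, with
$t^*=1/2$ and constants $(r,\gamma,L)=(1/2,1,1)$.

Every event $\{|Y-f(X)|\leq t\}$ has the form $\{X\leq s\}$. By the
Glivenko--Cantelli theorem we can thus fix odd $n_\ell$ and $n_c$, independently
of $M$, so that Assumption~\ref{ass:dev} holds with $\phi=1/2$ and so that
$\beta\leq1/2$. With the constants of $f^*$, the right side of \eqref{eq:main}
is then a finite number $K$ that does not depend on $M$.

Let $U$ and $V$ be the medians of the $X_i$ in $\Dl$ and in $\Dc$. The event
$\{0<U<1/2<V\}$ has probability $1/4$. At each of its outcomes, $h(U)=0<U$ for
all large $M$, so that $\hf=g$ and $\hat t=h(V)\to\infty$. By Fatou's lemma,
$\liminf_{M\to\infty}\IP(2\hat t>K)\geq1/4>2\delta$. Hence the length guarantee,
if stated with the constants of $f^*$ alone, fails for large $M$.

\end{document}
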